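# Exact minimax estimation of the log-spectrum of a Gaussian process with exponentially large dynamic range

Claude

*Autonomous unpublished manuscript*

**Keywords:** Gaussian processes, Long range dependence, Spectral leakage, Pinsker's constant, Obstacle problem, Adaptive estimation.

**AMS Subject Classification:** 62G05, 62M15, 42C05

## Abstract

We estimate in $L^2$ the logarithm of a spectral density $|1-e^{ix}|^{-2d}e^{l^*(x)}$, $|d|\le\delta<1/2$, from $n$ Gaussian observations. The function $l^*$ lies in a Sobolev ellipsoid of order $\beta>3/2$. Its radius $L_n$ is bounded away from zero and $L_n/n\to c<\infty$, so the dynamic range of the spectrum may be exponential in $n$. We find the exact asymptotic minimax risk for every $c$ other than $c_\beta=\{\pi/\zeta(2\beta-2)\}^{1/2}$. Below $c_\beta$, it is Pinsker's bound times a variational factor, equal to one for small $c$, and it is attained adaptively. Above $c_\beta$, it jumps to a constant times $n^2$.

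Both regimes are governed by an obstacle problem. For log-spectra within Sobolev distance $o(n)$ of $nV$, where $V$ is any even $C^\infty$ function, this problem determines a set of visible and a set of hidden frequencies. On closed visible bands, Pinsker's formula holds adaptively, with $n$ multiplied by an equilibrium density. On compact hidden sets, the data carry asymptotically no information.

## 1 Introduction

Let $X_1,\dots,X_n$ be observations of a centred stationary Gaussian process with covariances $\int_{-\pi}^{\pi}e^{itx}f(x)dx$. Its log-spectrum is assumed to be of the form
$$l=\log f=dg+l^*,\qquad g(x)=-2\log|1-e^{ix}|,\qquad |d|\le\delta<1/2 .$$
We work on $\mathbb T=\mathbb R/2\pi\mathbb Z$, with $L^2$ norm $\|\cdot\|$. Let $h_0=1/\sqrt{2\pi}$ and $h_j(x)=\cos(jx)/\sqrt\pi$. For $u=\sum\theta_jh_j$, put
$$\|u\|_\beta^2=\theta_0^2+\sum_{j\ge1}j^{2\beta}\theta_j^2,\qquad \mathcal S(\beta,L)=\{u:\|u\|_\beta\le L\}.$$
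A *band* is either $\mathbb T$ or a symmetric finite union of closed arcs of positive length. The minimax risk of a class $\mathcal F$ on a band $I$ is
$$R_n(\mathcal F,I)=\inf_{\hat l}\ \sup_{|d|\le\delta}\ \sup_{l^*\in\mathcal F}\ \mathbb E\int_I(\hat l-l)^2 .$$

Soulier (2001) showed that the rate of convergence in this problem is the same under weak and strong dependence. For fixed $L$ he obtained the asymptotic lower bound $\mathcal P(\beta,L)n^{-2\beta/(2\beta+1)}$, where
$$\mathcal P(\beta,L)=\{4\pi\beta/(\beta+1)\}^{2\beta/(2\beta+1)}\{L^2(2\beta+1)\}^{1/(2\beta+1)}$$
is Pinsker's constant. He asked for the exact risk when $d$ is unknown, and whether it can be attained adaptively. His work rests on the principle that the log-periodogram is a regression whose noise level does not depend on $l$. We determine how far this principle extends, and what replaces it when it fails.

It must fail at some point, because power leaks from the peaks of a spectrum into its troughs. Tapering and prewhitening were devised against this effect (Blackman and Tukey, 1958; Thomson, 1982). The exact results of Efromovich and Pinsker (1982), Golubev (1993) and Efromovich (1998), and the equivalence theorem of Golubev, Nussbaum and Zhou (2010), concern fixed classes of short memory spectra, where leakage disappears in the limit. Dahlhaus (1990) studied tapered estimates over classes that grow with $n$. Karnik, Romberg and Davenport (2021) gave nonasymptotic bounds for multitaper estimates at high dynamic range. These works do not determine what the best estimate can achieve when $l^*$ is of order $n$.

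To state the answer, let $\Lambda$ be the operator $\Lambda e^{ijx}=|j|e^{ijx}$. Up to a factor 2, $\Lambda l$ is the group delay of the minimum phase filter that generates the process. For $0\le\kappa\le1$, call a continuous function $W$ on $\mathbb T$ *$\kappa$-admissible* if $1+\Lambda W\ge\kappa$ in the sense of distributions. *Admissible* means 0-admissible. For continuous $V$, define the solutions of the obstacle problem
$$\mathcal E_\kappa V=\inf\{W:\ W\ge V,\ W\text{ is $\kappa$-admissible}\},\qquad \mathcal E=\mathcal E_0 .$$
We call $\mathcal EV$ the *envelope* of $V$, and $\{V<\mathcal EV\}$ its *hidden set*. The *visible set* $\mathcal O_V$ consists of the points where $V=\mathcal E_\kappa V$ for some $\kappa>0$.

The probability measure $\mu_V=(1+\Lambda\mathcal EV)\,dx/2\pi$ is the equilibrium measure of weighted potential theory (Saff and Totik, 1997). If $V$ has a Hölder continuous derivative, then $\mathcal O_V$ is open and $\rho_V=1+\Lambda\mathcal EV$ is continuous and positive on it (Lemma 5.1). If $1+\Lambda V>0$, then $\mathcal O_V=\mathbb T$ and $\rho_V=1+\Lambda V$.

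Let $\beta>3/2$ and $c_\beta=\{\pi/\zeta(2\beta-2)\}^{1/2}$. The Cauchy–Schwarz inequality gives $\|\Lambda u\|_\infty\le\|u\|_\beta/c_\beta$, and this constant is sharp. Define
$$\Phi_\beta(c)=\sup_{\|U\|_\beta\le1}\big(1-\|U\|_\beta^2\big)^{\frac1{2\beta+1}}\Big(\frac1{2\pi}\int_{\mathbb T}\frac{dx}{1+c\Lambda U}\Big)^{\frac{2\beta}{2\beta+1}},\qquad 0\le c<c_\beta,$$
$$\Psi_\beta(c)=\sup_{V\in\mathcal S(\beta,c)}\operatorname{rad}^2\{U\in\mathcal S(\beta,c):\ \mathcal EU=\mathcal EV\},\qquad c\ge0,$$
where rad is the radius of the smallest $L^2$ ball containing a set.

**Theorem 1** *Let $\beta>3/2$, $\delta\in[0,1/2)$, $\inf_nL_n>0$ and $L_n/n\to c<\infty$. Put $r_n=\mathcal P(\beta,L_n)n^{-2\beta/(2\beta+1)}$.*

*(i) If $c<c_\beta$, then $R_n(\mathcal S(\beta,L_n),\mathbb T)/r_n\to\Phi_\beta(c)$.*

*(ii) For every $c$, $R_n(\mathcal S(\beta,L_n),\mathbb T)/n^2\to\Psi_\beta(c)$. This limit is positive if and only if $c>c_\beta$.*

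*Now let $c=0$, let $V$ be any even $C^\infty$ function, and put $\mathcal F_n=nV+\mathcal S(\beta,L_n)$.*

*(iii) For every band $I\subset\mathcal O_V$,*
$$\frac{R_n(\mathcal F_n,I)}{r_n}\longrightarrow\Big(\frac1{2\pi}\int_I\frac{dx}{\rho_V(x)}\Big)^{2\beta/(2\beta+1)} .$$

*(iv) For every compact $F\subset\{V<\mathcal EV\}$ there is $a>0$ such that, for large $n$, two elements of $\mathcal F_n$ that agree outside $F$ give, with the same $d$, laws of $(X_1,\dots,X_n)$ at total variation distance at most $e^{-an}$.*

Theorem 1 is proved in section 6. The upper bounds in (i) and (iii) are attained by an estimate that uses none of $d,\beta,L_n,V$ (Theorem 3).

**Remarks**

- The effective sample size at a visible frequency $x$ is $n\rho_V(x)$. When $1+\Lambda V>0$, it is $n+\Lambda(nV)(x)$. Its average is $n$, so a large dynamic range moves information from troughs to peaks. The jump in (ii) occurs when this quantity can become negative.

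- Pinsker's constant remains exact for radii proportional to $n$. Put $t=\|U\|_\beta^2$. Since $\Lambda U$ has mean zero, the mean of $1/(1+c\Lambda U)$ is at most $1+c^2t/\{2\pi(1-c/c_\beta)\}$. Hence $\Phi_\beta(c)=1$ if $\beta c^2\le\pi(1-c/c_\beta)$. The choice $U=\sqrt t\,h_1$ with small $t$ shows that $\Phi_\beta(c)>1$ if $\beta c^2>\pi$. For $\beta\ge2$ there are thus three regimes: Pinsker's constant, a larger constant, and a risk of the same order as that of the estimate zero.

- For Bloomfield's exponential model, $V=a\cos x$, the obstacle problem was solved by Gross and Witten (1980). If $0\le a<1$, then $\rho_V=1+a\cos x$. If $a>1$, the visible set is the arc $\sin^2(x/2)<1/a$, on which $\rho_V=2a\cos(x/2)\{1/a-\sin^2(x/2)\}^{1/2}$.

## 2 Prewhitened log-periodogram regression

From now on $n$ is large, $\lambda=\log n$, $n_0=\lceil n/\lambda\rceil$ and $q=\lceil e^{\sqrt\lambda}\rceil$. Thus $q$ exceeds every power of $\lambda$, and $q=n^{o(1)}$.

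A time invariant prewhitening filter whose length is proportional to $n$ sacrifices a fixed fraction of the sample. We avoid this loss by letting the filter vary with time, which warps the frequency axis.

Let $\mathcal W_r$ be the set of even trigonometric polynomials $w$ of degree at most $r$ such that $1/\lambda\le1+\Lambda w/n\le\lambda$. For $w\in\mathcal W_r$, put
$$\psi(x)=\int_0^x(1+\Lambda w/n),\qquad D=\exp\{(w+in(\psi-x))/2\}.$$
Then $\psi$ is an odd diffeomorphism of $\mathbb T$, $|D|^2=e^w$, and $D$ and $1/D$ have only nonnegative frequencies. Polynomials are evaluated at $z=e^{ix}$.

**Theorem 2** *Let $r\le\sqrt n$, $w\in\mathcal W_r$ and $\epsilon_r=\exp\{-n/(20r\lambda^4)\}$. For $n_0\le k\le n-n_0$, there are real polynomials $A_k(z)=\sum_{t=0}^{n-1}a_{k,t}z^t$, depending only on $n$ and $w$, such that*
$$\big\|DA_k-\sqrt{\psi'}\,e^{ik\psi}\big\|_\infty\le\epsilon_r .\tag{2.1}$$
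*Put $X_k^w=\sum_ta_{k,t}X_{t+1}$. Whatever the spectral density $e^l$, there is a stationary process $\tilde X$, jointly Gaussian with $X$ and with log-spectrum $(l-w)\circ\psi^{-1}$, such that*
$$\mathbb E(X^w_k-\tilde X_k)^2\le\epsilon_r^2\int e^{l-w}.\tag{2.2}$$

Frequency warping by all-pass filters goes back to Oppenheim and Johnson (1972). The contour shift behind (2.1) is familiar from orthogonal polynomials with varying weights (McLaughlin and Miller, 2006).

One filtered observation for each $w$ suffices to estimate the envelope. Let $\mathcal N$ be the set of $w=\sum_{j=1}^{q^6}w_jh_j$ with integer coefficients and $2/\lambda\le1+\Lambda w/n\le\lambda$. Define
$$\tilde l(x)=\min_{w\in\mathcal N}\big\{w(x)+\log\big[(X^w_{\lfloor n/2\rfloor})^2\big]\big\}.$$

**Corollary 2.1** *Let $|d|\le\delta$ and $l^*=nV$ with $\|V\|_\infty+\|V'\|_\infty\le M$. With probability at least $1-e^{-\sqrt n/4}$,*
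$$\|\tilde l/n-\mathcal E_{2/\lambda}V\|_\infty\le Cq^{-6}\qquad\text{and}\qquad\|\tilde l/n-\mathcal EV\|_\infty\le C/\lambda,$$
*where $C$ depends only on $M$ and $\delta$.*

We next taper and pool. The taper is built by the classical device of repeated convolution. Convolve the indicator of $\{n_0,\dots,n-3n_0\}$, for each $i\ge1$, with $\lfloor n2^{-i}\lambda^{-2}\rfloor$ copies of the uniform law on $\{0,\dots,2^i-1\}$. The result $(\tau_k)$ takes values in $[0,1]$, is supported in $[n_0,n-n_0]$, and equals 1 at $n-O(n/\lambda)$ consecutive indices. With $b=\lambda^4/n$, define
$$Q^w(y)=\frac1{2b}\int_{y-b}^{y+b}\frac{|\sum_k\tau_kX_k^we^{-iky'}|^2}{2\pi\sum_k\tau_k^2}\,dy',\qquad Y^w=\log Q^w,\qquad Z=w+Y^w\circ\psi .$$

Let $Q_v$ and $Y_v$ be the same statistics computed from a stationary Gaussian series with log-spectrum $v$. The bias $B(v)=\mathbb EY_v-v$ is a known function of $v$. Put $B_w(u)=B(u\circ\psi^{-1})\circ\psi$. We use $Z$ as a noisy observation of $l$, and $B_w$ to remove its bias.

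## 3 Adaptive estimation

Fix a band $I$. Let $\varphi$ be an even smooth function with values in $[0,1]$, equal to 0 on $I$ and to 1 at distance at least $1/\lambda$ from $I$, with $\|\varphi^{(k)}\|_\infty\le C_k\lambda^k$. Put $\chi=\exp(-\lambda^2\varphi)$. If $I=\mathbb T$, then $\chi=1$. The estimate is built in three steps, the first two for a given $w\in\mathcal W_q$.

**Shrinkage.** Let $j_0=q^2$ and $j_{k+1}=\lceil(1+1/\lambda)j_k\rceil$, stopping at the first term $j^*\ge n/\lambda^{10}$. Let $\Pi_k$ be the projection on the span of $\{h_j:\ j_k\le j<j_{k+1}\}$, and let $N_k$ be its rank. Write $u_{<j}$ and $u_{\ge j}$ for the parts of $u$ with frequencies below $j$ and from $j$ on. Put
$$\mathcal I=\frac1{2\pi}\int\frac{\chi^2}{\psi'},\qquad s^2=(1+\lambda^{-1/2})\frac{4\pi\mathcal I}{n},\qquad\sigma_k^2=N_ks^2,$$
$$\Gamma(u)=\sum_k\min\Big\{\frac{\langle u,\Pi_kg\rangle^2}{\|\Pi_kg\|^2},\frac{\sigma_k^2}{\lambda^2}\Big\}.$$
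Given an even function $y$, let $\hat d$ minimize $\Gamma(y-tg)$ over $|t|\le1/2$, and define
$$\mathcal T(y)=\hat dg+(y-\hat dg)_{<j_0}+\sum_k\Big(1-\frac{\sigma_k^2}{\|\Pi_k(y-\hat dg)\|^2}\Big)_+\Pi_k(y-\hat dg).$$
Apart from $\hat d$, this is blockwise shrinkage as in Efromovich and Pinsker (1984) and Cavalier and Tsybakov (2001).

**Bias correction.** Let $\mathcal L$ be the set of even functions with Lipschitz constant at most $n/\lambda^9$. Let $\|u\|_*^2=\lambda^{-10}\|u_{<j^*}\|^2+\|u_{\ge j^*}\|^2$. Starting from $m_0=0$, define
$$u_i=\arg\min_{u\in\mathcal L}\|m_i-\chi(w+u)\|_*,\qquad m_{i+1}=\mathcal T\big(\chi\{Z-B_w(u_i)\}\big).$$
Let $\hat l^w$ be the projection of $m_{\lceil\lambda\rceil}$ on the $L^2$ ball of radius $n^2$. For $w\notin\mathcal W_q$, put $\hat l^w=0$.

**Choice of the filter.** Let $\mathcal J_r$ be a Jackson kernel, that is, a nonnegative even trigonometric polynomial of degree at most $r$ and integral 1, with $\mathcal J_r(x)\le Cr(1+r|x|)^{-4}$. For $1\le i\le q^2$, let $w_i$ be obtained by rounding the $q+1$ coefficients of $\mathcal J_q*\tilde l$ down to the grid $nq^{-3}(\mathbb Z+i/q^2)$. Call $i$ *safe* if all these coefficients are at distance at least $n/(2q^5)$ from that grid. The estimate $\hat l_I$ is the average of $\hat l^{w_i}$ over the safe indices.

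The rounding replaces sample splitting. It is related to Le Cam's discretization of a preliminary estimate and to the random rounding of Impagliazzo et al. (2022).

**Theorem 3** *The estimate $\hat l_I$, whose construction involves only $n$ and $I$, attains the limits in parts (i) and (iii) of Theorem 1. That is, under the assumptions of (i), with $I=\mathbb T$, or under those of (iii), the supremum of $r_n^{-1}\mathbb E\int_I(\hat l_I-l)^2$ over $|d|\le\delta$ and over the class has limit superior at most the stated constant.*

Taking $L_n$ constant answers the two questions of Soulier (2001) for Sobolev classes of order $\beta>3/2$.

**Corollary 3.1** *For all $\beta>3/2$, $L>0$ and $\delta\in[0,1/2)$, the minimax risk and the maximal risk of $\hat l_{\mathbb T}$ over $|d|\le\delta$, $l^*\in\mathcal S(\beta,L)$ are both equivalent to $\mathcal P(\beta,L)n^{-2\beta/(2\beta+1)}$.*

## 4 Conclusion

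For $\beta>3/2$, regression with a constant noise level predicts the minimax risk exactly up to a dynamic range that is exponential in $n$, with or without long memory. For larger ranges the information is distributed over frequencies according to an equilibrium measure. Beyond the threshold $c_\beta$, part of the spectrum can be hidden below its envelope. The following questions are not settled here.

- At $c=c_\beta$ we only prove that the risk is $o(n^2)$. The behaviour at the boundary of the visible set is also open.
- We do not treat $\beta\le3/2$ or analytic classes. In the latter, hidden frequencies may be partly recovered by continuation.
- The estimate is a theoretical construction. No claim is made about its computational cost or its behaviour in small samples.

## 5 Technical material

Constants $C$ do not depend on $n$, and all bounds are uniform over the classes considered. A quantity is *negligible* if it is $O(n^{-k})$ for every $k$. We write $|\cdot|_p$ for the norm of $L^p(\mathbb P)$, and $0<\alpha<1$ denotes a Hölder exponent.

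Let $P_s=e^{-s\Lambda}$ be convolution with the Poisson kernel. Since $W-P_sW=\int_0^sP_t\Lambda W\,dt$, a continuous $W$ is $\kappa$-admissible if and only if
$$P_sW\le W+(1-\kappa)s\quad\text{for all }s>0 .\tag{5.1}$$
If $W$ is bounded and $C^{1,\alpha}$ near $x$, then
$$\Lambda W(x)=\lim_{s\to0}\frac{(W-P_sW)(x)}s=\frac1{4\pi}\,\mathrm{p.v.}\!\int\frac{W(x)-W(y)}{\sin^2((x-y)/2)}\,dy .\tag{5.2}$$

**Lemma 5.1** *(a) For continuous $V$, $\mathcal E_\kappa V$ is $\kappa$-admissible and admits the same modulus of continuity as $V$. Moreover $\|\mathcal E_\kappa V-\mathcal E_\kappa U\|_\infty\le\|V-U\|_\infty$ and $0\le\mathcal E_\kappa V-\mathcal EV\le2\kappa\|V\|_\infty$.*

*(b) Let $V\in C^{1,\alpha}$ and let $I\subset\mathcal O_V$ be compact. There are $\kappa>0$ and an open $I'\supset I$ such that $\mathcal E_\kappa U=U$ on $I'$ whenever $\|\Lambda(U-V)\|_\infty\le\kappa$. In particular $\mathcal O_V$ is open. On any open set where $\mathcal E_\kappa V=V$, $\rho_V$ is continuous and*
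$$\rho_V(x)=1+\Lambda V(x)-\frac1{4\pi}\int\frac{(\mathcal EV-V)(y)}{\sin^2((x-y)/2)}\,dy\ \ge\kappa .\tag{5.3}$$

*(c) Let $U,V\in C^{1,\alpha}$. Then $\mathcal EU=\mathcal EV$ if and only if $U\le\mathcal EV$ everywhere and $U=V$ on $\mathcal O_V$. In that case $\mathcal O_U=\mathcal O_V$.*

**Proof of Lemma 5.1** (a) The map $\mathcal E_\kappa$ is monotone and commutes with translations and with the addition of constants. This gives the contraction property and the modulus of continuity. Condition (5.1) is preserved by infima. Finally, $(1-\kappa)\mathcal EV+\kappa\max V$ is a $\kappa$-admissible majorant of $V$.

(b) Let $W\ge V$ be $3\kappa$-admissible with $W(x)=V(x)$. For small $t$, $\|\Lambda(V-V(\cdot-t))\|_\infty\le\kappa$. Then $W(\cdot-t)+U-V(\cdot-t)$ is a $\kappa$-admissible majorant of $U$ that touches $U$ at $x+t$. Compactness gives the first claim. The formula in (5.3) follows from (5.2). For the inequality, note that at a point where $\mathcal E_\kappa V=V$,
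$$\mathcal EV-P_s\mathcal EV\ge\mathcal E_\kappa V-P_s\mathcal E_\kappa V\ge-(1-\kappa)s .$$

(c) Suppose that $\mathcal EU=\mathcal EV=E$ and $U(x)<E(x)$ for some $x\in\mathcal O_V$. Let $\phi\ge0$ be a smooth bump supported near $x$. By (5.2), $\Lambda\phi\le0$ off its support, while $\rho_V$ is bounded below on its support. For small $t>0$, $E-t\phi$ is therefore an admissible majorant of $U$, a contradiction. Thus $U=V$ on $\mathcal O_V$. Since $U$ and $V$ have the same admissible majorants, $\mathcal O_V\subset\mathcal O_U$, and equality follows by symmetry.

Conversely, let $W$ be admissible with $W\ge V$ on $\mathcal O_V$. The function $(1-\eta)W$ is $\eta$-admissible, so $V-(1-\eta)W$ attains its maximum in $\mathcal O_V$. This maximum is at most $\eta\max W$. Letting $\eta\to0$ gives $W\ge V$ everywhere. Applied to $W=\mathcal EU$, this yields $\mathcal EU\ge\mathcal EV$. The reverse inequality follows from $U\le\mathcal EV$. ∎

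**Lemma 5.2** *Let $Q,Q'$ be squared norms of nonzero centred Gaussian elements of a Hilbert space.*

*(a) $|\log(Q/\mathbb EQ)|_p\le C_p$ for all $p\ge1$.*

*(b) There is $\eta_0>0$ such that, if $|\sqrt Q-1|_4$ and $|\sqrt{Q'}-1|_4$ are at most $\eta_0$, then $|\log Q-\log Q'|_2\le C|\sqrt Q-\sqrt{Q'}|_4$.*

*(c) If $\mathbb EQ=1$, then $|\log Q-(Q-1)|_2\le C\operatorname{var}Q$.*

**Proof of Lemma 5.2** Write $\mathbb Ee^{-sQ}=\prod(1+2sa_i)^{-1/2}$, with $a_i\ge0$ and $\sum a_i=\mathbb EQ$. This product is at most $(1+2s\mathbb EQ)^{-1/2}$, so $\mathbb P(Q\le t\mathbb EQ)\le2\sqrt t$. With Markov's inequality this gives (a).

In (b), for small $\eta_0$, we have $\sum a_i\ge1/2$ and $\max a_i\le1/16$. By concavity of the logarithm, $\mathbb Ee^{-sQ}\le(1+s/8)^{-4}$, and so $\mathbb EQ^{-2}\le C$. Now use $|\log Q-\log Q'|\le2|\sqrt Q-\sqrt{Q'}|(Q^{-1/2}+Q'^{-1/2})$.

For (c), use $|\log Q-Q+1|\le C(Q-1)^2(1+|\log Q|)$, part (a), and the equivalence of moments of Gaussian quadratic forms. ∎

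### 5.1 Proof of Theorem 2

Put $F_k=\sqrt{\psi'}e^{ik\psi}$, $S=e^{in\psi}=e^{inx}D/\bar D$ and $t=1/(8r\lambda^2)$. By Bernstein's inequality, for $|y|\le t$,
$$|\psi'(x+iy)-\psi'(x)|\le\lambda(e^{rt}-1)\le1/(4\lambda).$$
Hence $\operatorname{Re}\psi'\ge1/(2\lambda)$ in this strip, $F_k$ is analytic there, and $\operatorname{Im}\psi(x+it)\ge t/(2\lambda)$. Shift the contour to $\operatorname{Im}=t$. For $k\ge n_0$, the moduli of the Fourier coefficients of nonpositive index of $F_k$, and also those of $S$, then sum to at most
$$\epsilon'=Cr\lambda^3\exp\{-n/(16r\lambda^4)\}\le\epsilon_r/4 .$$

Let $[\cdot]_-$ and $[\cdot]_+$ denote the parts with negative and with nonnegative frequencies. In the Wiener algebra, consider the system
$$G_-=[F_k-SG_+]_-,\qquad G_+=[\bar SF_k-\bar SG_-]_+ .$$
Since $\bar SF_k=\overline{F_{n-k}}$, both constant terms have norm at most $\epsilon'$. So do the two linear maps. By contraction there is a solution with both norms at most $2\epsilon'$, and its Fourier coefficients are real.

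The function $G=F_k-G_--SG_+$ satisfies $[G]_-=0$ and $[\bar SG]_+=0$. Put $A_k=G/D$. Then $A_k$ has only nonnegative frequencies, and $e^{-inx}A_k=\bar SG/\bar D$ has only negative ones. So $A_k$ is a real polynomial of degree less than $n$, and (2.1) holds.

Under the isometry $X_{t+1}\leftrightarrow e^{itx}$ with $L^2(e^ldx)$, let $\tilde X_k$ correspond to $F_k/D$. Then $\mathbb E\tilde X_k\tilde X_{k'}=\int e^{i(k-k')\psi}e^{l-w}\psi'$. The change of variable $y=\psi(x)$ gives the log-spectrum of $\tilde X$, and (2.1) gives (2.2). ∎

**Proof of Corollary 2.1** Put $r=q^6$ and $E=\mathcal E_{2/\lambda}V$. For $w\in\mathcal N$, positivity of $n+\Lambda w$ gives $|jw_j|\le Cn$. Hence $\log|\mathcal N|\le Cr\lambda$ and $\|(l^*-w)'\|_\infty\le n^2$.

By (2.1), $1/(2\lambda)\le|DA_k|^2\le2\lambda$. Also $\int e^{dg}\le C$ and $e^{dg(x)}\ge|x|/C$. Therefore
$$\log\operatorname{var}X^w_{\lfloor n/2\rfloor}=\max(l^*-w)+O(\lambda).$$
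By a union bound, with probability at least $1-e^{-\sqrt n/4}$, $\tilde l$ is within $2\sqrt n$ of $\min_{\mathcal N}\{w+\max(l^*-w)\}$. This minimum is at least $nE$, by the definition of $E$.

For the converse, take $(1-1/r)n\,\mathcal J_r*E$, remove its constant term and round its coefficients to integers. Recall that
$$\|\Lambda T\|_\infty\le C\log r\,\|T'\|_\infty\tag{5.4}$$
for trigonometric polynomials $T$ of degree $r$. Rounding changes $\Lambda w/n$ by at most $r^2/n$, so the result $w$ belongs to $\mathcal N$. Up to an additive constant it is within $Cn/r$ of $nE$. Hence $w+\max(l^*-w)\le nE+Cn/r$. The second bound follows from Lemma 5.1(a). ∎

### 5.2 The regression model

**Lemma 5.3** *Let $v^\circ$ be even with Lipschitz constant at most $n/\lambda^8$.*

*(a) If $v$ is another such function and $\Delta=v-v^\circ$, then*
$$|B(v)(y)-B(v^\circ)(y)|^2\le\frac Cb\int e^{-|t|/b}\{\Delta(y+t)-\Delta(y)\}^2dt .$$

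*(b) There is a centred even process $\xi$ such that $\sup_y|Y_{v^\circ}(y)-\mathbb EY_{v^\circ}(y)-\xi(y)|_2$ is negligible and $|\xi(y)|_4\le C$. Its restrictions to symmetric sets more than $4b$ apart are independent. For even $u$ with $\|u'\|\le n\lambda^{-6}\|u\|$,*
$$\operatorname{var}\langle\xi,u\rangle=\frac{4\pi}n\|u\|^2\{1+O(1/\lambda)\}.\tag{5.5}$$

**Proof of Lemma 5.3** Let $\hat\tau(x)=(2\pi\sum\tau_k^2)^{-1/2}\sum\tau_ke^{ikx}$, so that $\|\hat\tau\|=1$. Given $0<|x|\le\pi$, choose $i$ with $2\pi\le2^i|x|<4\pi$. The characteristic function of the $i$-th uniform law has modulus at most $1/2$ at $x$. Hence
$$|\hat\tau(x)|\le C\sqrt n\exp\{-n|x|/(20\lambda^2)\}.\tag{5.6}$$
The average $\omega(x)$ of $|\hat\tau|^2$ over $[x-b,x+b]$ therefore satisfies $\omega(x)\le Cb^{-1}e^{-3|x|/b}$.

Realize all the stationary series on one spectral white noise $dM$. Then $\sqrt{Q_v(y)}$ is the norm of the Gaussian element $y'\mapsto\int\hat\tau(x-y')e^{v(x)/2}dM(x)$ of $L^2([y-b,y+b],dy'/2b)$. This element is linear in $e^{v/2}$. By the triangle inequality and the equivalence of Gaussian moments, for any log-spectrum $v$,
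$$e^{-v^\circ(y)}\big|\sqrt{Q_v(y)}-\sqrt{Q_{v^\circ}(y)}\big|_4^2\le\frac Cb\int e^{-2|x-y|/b}\big(e^{(v-v^\circ)(x)/2}-1\big)^2dx .\tag{5.7}$$

Consider first $v=0$. For even $u$, the integral of the tapered periodogram against $u$ has variance
$$2\Big(\sum_t\tau_t^2\Big)^{-2}\sum_k\Big(\int ue^{ikx}\Big)^2\sum_t\tau_t^2\tau_{t+k}^2\ \le\ C\|u\|^2/n .$$
Thus $\mathbb EQ_0(y)=1$ and $\operatorname{var}Q_0(y)\le C\lambda^{-4}$. Pooling multiplies the $k$-th coefficient of $u$ by $\sin(kb)/(kb)$. If $\|u'\|\le n\lambda^{-6}\|u\|$, the frequencies $|k|>n/\lambda^5$ carry at most a fraction $\lambda^{-2}$ of $\|u\|^2$. So (5.5) holds with $Q_0$ in place of $\xi$.

Comparing $v^\circ$ with the constant $v^\circ(y)$ in (5.7) gives
$$\big|e^{-v^\circ(y)/2}\sqrt{Q_{v^\circ}(y)}-\sqrt{Q_0(y)}\big|_4\le C\lambda^{-4}.$$
Thus Lemma 5.2(b) applies to $e^{-v^\circ(y)}Q_{v^\circ}(y)$. With Lemma 5.2(c) we get
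$$|Y_{v^\circ}(y)-v^\circ(y)-(Q_0(y)-1)|_2\le C\lambda^{-4}.\tag{5.8}$$

Since $B$ is invariant under the addition of constants, we may assume in (a) that $\Delta(y)=0$. Then $(e^{\Delta(x)/2}-1)^2\le\Delta(x)^2e^{|x-y|/b}$, and (a) follows from (5.7) and Lemma 5.2(b).

For (b), replace $\hat\tau$ by $\hat\tau1_{[-b,b]}$ in the stochastic integrals. By (5.6) and Lemma 5.2(b), this changes $Y_{v^\circ}(y)$ and $Q_0(y)$ negligibly in $L^2(\mathbb P)$. Let $\xi$ and $\xi_0$ be the centred modified versions. At $y$, they depend only on $dM$ on $\pm[y-2b,y+2b]$, which gives the independence. Lemma 5.2(a) bounds the fourth moment. By (5.8) and the independence,
$$\operatorname{var}\langle\xi-\xi_0,u\rangle\le Cb\lambda^{-8}\|u\|^2=C\lambda^{-4}\|u\|^2/n .$$
This proves (5.5). ∎

In the rest of this section we work under the following condition, where $\alpha$, $M$, $\kappa_0>0$ and the open set $I'\supset I$ are fixed.

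**(H)** $|d|\le\delta$ and $l^*=nV_n$, with $\|V_n\|_{C^{1,\alpha}}\le M$ and $\mathcal E_{\kappa_0}V_n=V_n$ on $I'$.

Put $E=\mathcal E_{2/\lambda}V_n$. Call an even trigonometric polynomial $w$ of degree at most $q$ *accurate* if its coefficients are within $n/q^3$ of those of $n\mathcal J_q*E$.

**Proposition 5.1** *Assume (H) and let $w$ be deterministic and accurate. Then $w\in\mathcal W_q$ and $\mathcal I=(2\pi)^{-1}\int_I\rho_{V_n}^{-1}+o(1)$, which is bounded away from 0 and $\infty$. There is $u^\circ\in\mathcal L$ with $\|\chi(l-w-u^\circ)\|^2\le\lambda^C/n$ such that*
$$\chi Z=\chi l+\chi B_w(u^\circ)+\zeta+e,\qquad\mathbb E\|e\|^2\le\lambda^C/n .\tag{5.9}$$
*The process $\zeta$ is centred and satisfies*
$$\mathbb E\langle\zeta,u\rangle^2\le C\lambda b\|u\|^2,\qquad\mathbb E\|\Pi_k\zeta\|^2=\frac{4\pi\mathcal IN_k}n\{1+O(1/\lambda)\},\qquad\operatorname{var}\|\Pi_k\zeta\|^2\le C(\lambda b)^2N_k .\tag{5.10}$$
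*Moreover, for all $u\in\mathcal L$,*
$$\|\chi\{B_w(u)-B_w(u^\circ)\}\|\le C\lambda\|\chi(u-u^\circ)\|_* .\tag{5.11}$$

**Proof of Proposition 5.1** *The filter.* We have $\psi'=\mathcal J_q*(1+\Lambda E)+O(1/q)$. With (5.4), this shows that $w\in\mathcal W_q$. Fix a band $I_1\subset I'$ that is a neighbourhood of $I$. On $I'$ we have $E=V_n$, and $1+\Lambda E$ is given by (5.3) with $E$ in place of the envelope. These functions are equicontinuous near $I_1$, and within $O(1/\lambda)$ of $\rho_{V_n}$ there. Hence $\psi'-\rho_{V_n}\to0$ uniformly on $I_1$. Since $\kappa_0\le\rho_{V_n}\le C$ on $I_1$, the claim on $\mathcal I$ follows.

Next, $\mathcal J_q*V_n-V_n=O(q^{-1-\alpha})$, with derivative $O(q^{-\alpha})$. The function $E-V_n$ is nonnegative and Lipschitz, and vanishes on $I'$. Therefore
$$-Cn\le l^*-w\le Cnq^{-1-\alpha}\ \text{ on }\mathbb T,\qquad|l^*-w|\le Cnq^{-1-\alpha},\quad|(l^*-w)'|\le Cnq^{-\alpha}\ \text{ on }I_1 .\tag{5.12}$$

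*The decomposition.* Let $x_0=2\lambda^9/n$ and $\bar g=\min\{g,g(x_0)\}$. Extend $l^*-w$ from $I_1$ to $\mathbb T$ by linear interpolation, and add $d\bar g$. This defines $u^\circ\in\mathcal L$. On $I_1$, $l-w-u^\circ=d(g-\bar g)$, whose squared norm is $O(x_0)$. Outside $I_1$, $\chi$ is negligible. This gives the bound on $\chi(l-w-u^\circ)$.

Put $v=(l-w)\circ\psi^{-1}$ and $v^\circ=u^\circ\circ\psi^{-1}$. Apply Lemma 5.3 with the white noise that generates $\tilde X$, and let $\zeta=\chi\cdot(\xi\circ\psi)$. To prove (5.9), it remains to bound $\chi(x)|Y^w(y)-Y_{v^\circ}(y)|_2$ at $y=\psi(x)$. By (2.2) and (5.12),
$$e^{-v^\circ(y)/2}\big|\sqrt{Q^w(y)}-\sqrt{Q_v(y)}\big|_4\le C\sqrt n\,\epsilon_q\exp(Cnq^{-1-\alpha}),$$
which is negligible.

Suppose first that $\operatorname{dist}(x,I)\le1/\lambda$ and $|x|\ge2x_0$. In (5.7), the integrand vanishes outside the images under $\psi$ of $[-x_0,x_0]$ and $\mathbb T\setminus I_1$. These images are at distances at least $2\lambda^4b$ and $1/(C\lambda)$ from $y$. By (5.12), the integral is negligible. So is $|Y^w(y)-Y_{v^\circ}(y)|_2$, by Lemma 5.2(b).

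At the other points, crude bounds suffice. By (2.1), $\mathbb EQ^w(y)$ is the integral of $e^{l-w}$ against a nonnegative kernel that differs negligibly from $\psi'\,\omega(\psi-y)$. This kernel is at most $n$, and has mass at least $1/2$ on $\{|\psi-y|\le2b\}$. Also $e^{dg}\ge n^{-3}$ outside a set of measure $n^{-2}$.

If $\operatorname{dist}(x,I)\le1/\lambda$ and $|x|<2x_0$, these facts and (5.7) give $\log\mathbb EQ^w(y)=v^\circ(y)+O(\lambda)$. By Lemma 5.2(a), such points contribute $O(\lambda^2x_0)$ to $\mathbb E\|e\|^2$. If $\operatorname{dist}(x,I)>1/\lambda$, they give $\log\mathbb EQ^w(y)=O(n)$, and $\chi(x)=e^{-\lambda^2}$ makes the contribution negligible. This proves (5.9).

*The noise.* The dependence range of $\zeta$ on $[0,\pi]$ is at most $4\lambda b$, which gives the first bound in (5.10). Next, $\langle\zeta,h_j\rangle=\langle\xi,u\rangle$ with $u=(\chi h_j/\psi')\circ\psi^{-1}$. For $j_0\le j<j^*$, an integration by parts gives $\|u\|^2=\mathcal I+O(q\lambda^3/j)$, and $\|u'\|\le C\lambda^2j^*$. The second relation thus follows from (5.5).

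For the third, cut $[0,\pi]$ into intervals of length between $5\lambda b$ and $10\lambda b$. Let $\zeta_i$ be the restriction of $\zeta$ to the $i$-th interval and its reflection, so that $\mathbb E\|\zeta_i\|^4\le C(\lambda b)^2$. Write $\|\Pi_k\zeta\|^2=\sum_{i,j}\langle\zeta_i,\Pi^{ij}\zeta_j\rangle$, where the $\Pi^{ij}$ are the corresponding blocks of $\Pi_k$. The $\zeta_i$ are centred and 1-dependent. Hence the terms $(i,j)$ and $(i',j')$ are uncorrelated unless $(i',j')$ or $(j',i')$ is within 3 of $(i,j)$ in each coordinate. The variance is therefore at most $C(\lambda b)^2\sum\|\Pi^{ij}\|_{HS}^2=C(\lambda b)^2N_k$.

*The bias.* Let $\Delta=\chi(u-u^\circ)$. By Lemma 5.3(a) and $1/\lambda\le\psi'\le\lambda$, the square of the left side of (5.11) is at most
$$\frac{C\lambda}b\iint e^{-|t|/(\lambda b)}\Big\{\frac{\chi(x)}{\chi(x+t)}\Delta(x+t)-\Delta(x)\Big\}^2dt\,dx .$$
Since $|(\log\chi)'|\le C\lambda^3$, replacing the ratio by 1 costs a factor 2 and a term $\lambda^Cn^{-2}\|\Delta\|^2$. By Parseval's identity, what remains is at most
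$$C\lambda^2\sum_j\min(1,j\lambda b)^2\langle\Delta,h_j\rangle^2\le C\lambda^2\|\Delta\|_*^2 .\qquad∎$$

### 5.3 Proof of Theorem 3

Write $\chi l=d'g+l^\chi$, where $d'=\chi(0)d$ and $l^\chi=\chi l^*+d(\chi-\chi(0))g$. Define
$$R(u)=\sum_k\frac{\sigma_k^2\|\Pi_ku\|^2}{\sigma_k^2+\|\Pi_ku\|^2},\qquad H(u)=\sum_k\min\{\|\Pi_ku\|^2,\sigma_k^2/\lambda^2\}.$$
The square roots of $R$, $H$ and $\Gamma$ are subadditive. Indeed, each is the Euclidean norm of a sequence of concave nondecreasing functions, vanishing at zero, of seminorms.

**Proposition 5.2** *Assume (H) and let $w$ be deterministic and accurate. Then*
$$\big(\mathbb E\|\hat l^w-\chi l\|^2\big)^{1/2}\le(1+o(1))R(l^\chi)^{1/2}+C\{\lambda H(l^\chi)\}^{1/2}+\lambda^C\big(\|l^\chi_{\ge j^*}\|+q/\sqrt n\big).$$

**Proof of Proposition 5.2** Let $\nu_k^2=\mathbb E\|\Pi_k\zeta\|^2$. By (5.10), $(1-o(1))\sigma_k^2\le\nu_k^2\le\sigma_k^2$ and
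$$\mathbb E(\|\Pi_k\zeta\|-\nu_k)^2\le\nu_k^{-2}\operatorname{var}\|\Pi_k\zeta\|^2\le\lambda^C/n .$$
Remove from $\Pi_k\zeta$ its projection on the span of $\Pi_kg$ and $\Pi_kl^\chi$, and rescale the rest to norm $\nu_k$. (If the rest is zero, use any orthogonal direction in the block.) Let $\zeta^\circ$ be the sum of these vectors. There are $O(\lambda^2)$ blocks, so (5.10) gives
$$\mathbb E\|\zeta_{<j^*}-\zeta^\circ\|^2\le q^2\lambda^C/n .\tag{5.13}$$

We now prove a deterministic bound for any $y$ with $y_{<j^*}=(\chi l)_{<j^*}+\zeta^\circ+e'$. Since $\Gamma\le H$, with equality on multiples of $g$, and $\Gamma(\zeta^\circ)=0$,
$$H((\hat d-d')g)^{1/2}\le2\Gamma(y-d'g)^{1/2}\le2H(l^\chi)^{1/2}+2\|e'\| .$$
The coefficients of $g$ are $2\sqrt\pi/j$. For $|t|\le1$ this gives $R(tg)\le C\min(t^2/j_0,|t|s)$. Summing over frequencies comparable to $\max(j_0,\lambda|t|/s)$ gives $H(tg)\ge C^{-1}\min(t^2/j_0,|t|s/\lambda)$. Hence $R(tg)\le C\lambda H(tg)$.

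In block $k$, put $\theta=\Pi_k(l^\chi+(d'-\hat d)g)$, which is orthogonal to $\zeta^\circ$. Shrinkage applied to $\theta+\Pi_k\zeta^\circ$ has squared error $t^2\|\theta\|^2+(1-t)^2\nu_k^2$, where $t=\min\{1,\sigma_k^2/(\|\theta\|^2+\nu_k^2)\}$. This is at most
$$\frac{\sigma_k^4\|\theta\|^2+\|\theta\|^4\sigma_k^2}{(\|\theta\|^2+\nu_k^2)^2}\le(1+o(1))\frac{\sigma_k^2\|\theta\|^2}{\sigma_k^2+\|\theta\|^2}.$$
The shrinkage map is 2-Lipschitz. With $t_n=\|l^\chi_{\ge j^*}\|+C/\sqrt{j^*}$, we conclude that
$$\|\mathcal T(y)-\chi l\|\le(1+o(1))R(l^\chi)^{1/2}+C\{\lambda H(l^\chi)\}^{1/2}+C\lambda^{1/2}\|e'\|+t_n .\tag{5.14}$$

Projection on the closed convex set $\chi(w+\mathcal L)$ is a contraction for $\|\cdot\|_*$. Hence
$$\|\chi(u_i-u^\circ)\|_*\le\lambda^{-5}\|m_i-\chi l\|+t_n+\lambda^C/\sqrt n .$$
Apply (5.14) to $y=\chi\{Z-B_w(u_i)\}$. By (5.9) and (5.11),
$$\|e'\|\le C\lambda^{-4}\|m_i-\chi l\|+\|e\|+\|\zeta_{<j^*}-\zeta^\circ\|+\lambda^C(t_n+n^{-1/2}).$$
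So the error $\|m_i-\chi l\|$ obeys a linear recursive inequality with factor $C\lambda^{-7/2}$. After $\lceil\lambda\rceil$ steps, the contribution of the initial error $O(n)$ is negligible. Take $L^2(\mathbb P)$ norms and use (5.9) and (5.13). The final projection does not increase the error. ∎

We turn to the data driven filter. Each of the $q+1$ coefficients makes at most one index unsafe, so at least $q^2-q-1$ indices are safe. Let $w_i^\circ$ be obtained by rounding the coefficients of $n\mathcal J_q*E$ down to the $i$-th grid. It is deterministic and accurate. On the event of Corollary 2.1, $w_i=w_i^\circ$ for every safe $i$, because $Cn/q^6<n/(2q^5)$. Off this event the loss is $O(n^4)$. By convexity, and since $\chi=1$ on $I$,
$$\mathbb E\int_I(\hat l_I-l)^2\le\frac1{q^2-q-1}\sum_{i=1}^{q^2}\mathbb E\|\hat l^{w_i^\circ}-\chi l\|^2+O(n^4e^{-\sqrt n/4}).$$

It remains to evaluate the bound of Proposition 5.2. Suppose that $\|u_{\ge j_0}\|_\beta\le L'\le2L_n$. The $k$-th term of $R(u)$ is the minimum over $t$ of $t^2\|\Pi_ku\|^2+(1-t)^2\sigma_k^2$. For $p>0$, the choice $t=\min\{1,(j_k/p)^\beta\}$ gives
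$$R(u)\le L'^2p^{-2\beta}+\frac{2\beta^2(1+2/\lambda)}{(\beta+1)(2\beta+1)}\,ps^2 .$$
Likewise $H(u)\le L'^2p^{-2\beta}+2ps^2/\lambda^2$. Minimizing each bound in $p$, we get
$$R(u)\le(1+o(1))\mathcal P(\beta,L')(\mathcal I/n)^{\frac{2\beta}{2\beta+1}},\qquad\lambda H(u)\le C\lambda^{-\frac{2\beta-1}{2\beta+1}}r_n=o(r_n).\tag{5.15}$$
Since $(L_n^2n)^{1/(2\beta+1)}$ lies between a positive power of $n$ and $Cn^{3/4}$, we also have $\lambda^C(\|u_{\ge j^*}\|^2+q^2/n)=o(r_n)$.

*Case (i).* Condition (H) holds with $I'=\mathbb T$ and $\kappa_0=(1-c/c_\beta)/2$, and $l^\chi=l^*$. Put $U=l^*_{<j_0}/L_n$. Then $\rho_{V_n}=1+c\Lambda U+o(1)$ uniformly, and we may take $L'^2=L_n^2(1-\|U\|_\beta^2)$. By (5.15) the risk is at most $(\Phi_\beta(c)+o(1))r_n$.

*Case (iii).* Here $l^*=nV+u$ with $\|u\|_\beta\le L_n=o(n)$. By Lemma 5.1, (H) holds and $\rho_{V_n}\to\rho_V$ uniformly on $I$. We have
$$l^\chi=\chi u+\{n\chi V+d(\chi-\chi(0))g\}.$$
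Since $\chi$ is constant on a fixed neighbourhood of 0, the $j$-th coefficient of the term in braces is at most $C_kn^2j^{-k}$ for every $k$. Its values of $R$ and $H$ are therefore at most $n^{-1+o(1)}=o(r_n)$, and its part beyond $j^*$ is negligible.

Finally, $\|(\chi u)_{\ge j_0}\|_\beta\le(1+o(1))L_n$. Indeed, multiplication by $\chi_{\ge q}$ has norm $o(1)$ for $\|\cdot\|_\beta$, and $\|\chi_{<q}\|_\infty\le1+o(1)$. At frequencies at least $q^2$, the functions $\Lambda^\beta(\chi_{<q}u)$ and $\chi_{<q}\Lambda^\beta u$ differ in norm by at most $\lambda^Cq^{-1}\|u\|_\beta$. Applying (5.15) to $\chi u$ concludes the proof of Theorem 3. ∎

## 6 Proof of Theorem 1

Let $K_l(x)$ be the maximum of $|A(e^{ix})|^2e^{l(x)}$ over polynomials $A$ of degree less than $n$ with $\int|A|^2e^l=1$. It is the diagonal of the kernel of the orthogonal projection $\mathsf P$ of $L^2(\mathbb T)$ on $\{e^{l/2}A:\deg A<n\}$. In particular $\int K_l=n$. The Fisher information of the sample in the direction $l+tu$ is
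$$\mathsf I_l(u)=\tfrac12\operatorname{tr}(\mathsf Pu\mathsf Pu)\le\tfrac12\int u^2K_l .\tag{6.1}$$

The next lemma belongs to weighted potential theory (see Saff and Totik, 1997, and Berman, Boucksom and Witt Nyström, 2011). We give a direct proof, whose last step is the trace argument of Simon (2009).

**Lemma 6.1** *Let $l=dg+l^*$ with $|d|\le\delta$ and $\|l^*/n-V\|_\infty\to0$, where $V$ is even and continuous. Then, uniformly on $\mathbb T$,*
$$K_l\le\exp\{dg-n(\mathcal EV-V)+o(n)\}.\tag{6.2}$$
*Moreover $n^{-1}K_l\,dx$ converges weakly to $\mu_V$.*

**Proof of Lemma 6.1** Let $\deg A\le n$ and $\int|A|^2e^l=1$. On the circle, $|A|$ is a constant times a product of at most $n$ factors $|1-az|$ with $|a|\le1$. For such $a$,
$$|1-e^{-s}a|^2-e^{-s}|1-a|^2=(1-e^{-s})(1-e^{-s}|a|^2)\ge0 .$$
Take $s=1/n$ and $W=-n^{-1}P_s\log|A|^2$. The last inequality gives $\log|A|^2\le-nW+1$.

The function $W$ is admissible, since $1+\Lambda W$ is an average of Poisson kernels. Jensen's inequality gives $P_s\log(|A|^2e^l)\le\log n$. As $|P_sg|\le C\lambda$, it follows that $W\ge V-o(1)$, and hence $W\ge\mathcal EV-o(1)$. Thus
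$$\log|A|^2\le-n\mathcal EV+o(n),\tag{6.3}$$
which proves (6.2).

Let $\phi_n$ be the orthonormal polynomial of degree $n$ for the weight $e^l$. Its zeros $z_1,\dots,z_n$ lie in the unit disc. It maximizes $\int\log|A|^2$ among the polynomials above. To see this, reflect the zeros of $A$ into the disc and use the minimal norm property of monic orthogonal polynomials.

Apply (2.1) to $w=(1-\eta)n\mathcal J_r*\mathcal EV$, with $\eta$ small and $r$ large, both fixed. It gives a polynomial with $\log|A_k|^2=-w+O(\lambda)$. After normalizing it, and letting $\eta\to0$ and $r\to\infty$, we get $\int\log|\phi_n|^2\ge-n\int\mathcal EV-o(n)$. Together with (6.3), this shows that $-n^{-1}\log|\phi_n|^2\to\mathcal EV$ in $L^1$. Taking Fourier coefficients, for every $k\ge1$,
$$n^{-1}\sum_iz_i^k\to\int e^{ikx}d\mu_V .$$

The $z_i$ are the eigenvalues of $\mathsf Pz\mathsf P$ on the range of $\mathsf P$. The operators $(\mathsf Pz\mathsf P)^k$ and $\mathsf Pz^k\mathsf P$ are contractions that agree on a subspace of codimension $k$. Their traces, $\sum z_i^k$ and $\int e^{ikx}K_l$, thus differ by at most $2k$. ∎

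**Proof of (iv).** Let $T_n(f)$ be the covariance matrix associated with $f$, and let $F$ be symmetric. The matrix $T_n(e^l)^{-1/2}T_n(e^l1_F)T_n(e^l)^{-1/2}$ is nonnegative and has trace $\int_FK_l$. When this trace is small, the Kullback divergence between the Gaussian laws with spectral densities $e^l1_{F^c}$ and $e^l$ is at most its square. Hence
$$\big\|N(0,T_n(e^l))-N(0,T_n(e^l1_{F^c}))\big\|_{TV}\le C\int_FK_l .\tag{6.4}$$
We may replace the set $F$ of (iv) by $F\cup(-F)$. By (6.2), the right side of (6.4) is then exponentially small. The two log-spectra have the same $e^l1_{F^c}$, and (iv) follows.

**Proof of (ii).** If $c\le c_\beta$, all elements of $\mathcal S(\beta,c)$ are admissible, so $\Psi_\beta(c)=0$. If $c>c_\beta$, some $V$ with $\|V\|_\beta<c$ is not admissible. By Lemma 5.1(c), subtracting a small even smooth bump supported in its hidden set does not change its envelope. So $\Psi_\beta(c)>0$.

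For the upper bound, let $\mathcal C$ be the set of $U\in\mathcal S(\beta,L_n/n)$ with $\|\tilde l/n-\mathcal EU\|_\infty\le\lambda^{-1/2}$. Estimate $l/n$ by the centre of the smallest ball containing $\mathcal C$, or by 0 if $\mathcal C$ is empty. By Corollary 2.1, $\mathcal C$ contains $l^*/n$ with probability tending to one. Sobolev ellipsoids are compact in the uniform norm, and $\mathcal E$ is continuous. So any sequence of nonempty sets $\mathcal C$ has a subsequence whose cluster points lie in $\mathcal S(\beta,c)$ and share one envelope. Hence $\operatorname{rad}^2\mathcal C\le\Psi_\beta(c)+o(1)$ uniformly, which gives the upper bound.

For the lower bound, assume that $\Psi_\beta(c)>0$. Choose $V_1,\dots,V_m\in\mathcal S(\beta,c)$, not all equal, with a common envelope and with squared radius close to $\Psi_\beta(c)$. Move them slightly towards their average. By Lemma 5.1(c) the envelope is unchanged, and by strict convexity all the norms $\|V_i\|_\beta$ become less than $c$. The $V_i$ have a common visible set $\mathcal O$, on which they agree.

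For small $\eta>0$ and large $n$, the functions $l_i=n(1+\eta)V_i$ belong to $\mathcal S(\beta,L_n)$. The function $\mathcal E((1+\eta)V_i)/(1+\eta)$ is an $\eta/(1+\eta)$-admissible majorant of $V_i$, so it can touch $V_i$ only in $\mathcal O$. The compact set $\mathbb T\setminus\mathcal O$ is therefore hidden for each $(1+\eta)V_i$. By (6.2) and (6.4), the laws corresponding to the $l_i$ are at total variation distance $o(1)$ from one another.

We may restrict attention to estimates for which $\|\hat l\|/n$ is bounded. Then
$$\max_i\mathbb E_i\|\hat l-l_i\|^2\ge\max_i\|\mathbb E_1\hat l-l_i\|^2-o(n^2)\ge n^2\operatorname{rad}^2\{V_1,\dots,V_m\}-o(n^2).$$
This proves (ii).

**Proof of (i) and (iii).** The upper bounds are given by Theorem 3. For the lower bounds, take $d=0$ and make the following choices.

- In case (iii), put $l_0=nV$ and $L'=L_n$.
- In case (i), fix an even trigonometric polynomial $U$ with $\|U\|_\beta<1$. Put $l_0=L_nU$, $V=cU$, $I=\mathbb T$ and $L'^2=L_n^2(1-\|U\|_\beta^2)$.

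In both cases $l_0/n\to V$, and $l_0+u$ belongs to the class if $\|u\|_\beta\le L'$ and $u$ has only high frequencies. Let $A=(2\pi)^{-1}\int_I\rho_V^{-1}$. Trigonometric polynomials are dense, so it suffices to prove that the risk is at least $(1+o(1))\mathcal P(\beta,L')(A/n)^{2\beta/(2\beta+1)}$. We use a modulated Pinsker prior, as in heteroscedastic regression (Efromovich and Pinsker, 1996).

Fix a small $\eta>0$. Approximate $1_I\rho_V^{-1/2}$ by a continuous function supported in $I$, and the latter uniformly by an even trigonometric polynomial $a$. We can thus ensure that
$$A_1=\frac1{2\pi}\int_Ia^2,\qquad A_2=\frac1{2\pi}\int a^2,\qquad A_3=\int a^4d\mu_V$$
all lie in $[(1-\eta)A,(1+\eta)A]$. Define $p$ and $t_j$ by
$$\frac{4\pi A_2\,\beta\,p^{2\beta+1}}{n(\beta+1)(2\beta+1)}=(1-\eta)L'^2,\qquad t_j^2=\frac{4\pi}n\{(p/j)^\beta-1\}.$$
The prior is $l=l_0+u$, where $u=a\sum t_j\varepsilon_jh_j$. The sum runs over $\eta p\le j\le(1-\eta)p$, and the $\varepsilon_j$ are independent standard Gaussian variables.

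We have $\mathbb E\|u\|_\beta^2\le(1-\eta+o(1))L'^2$, and $\|u\|_\beta$ is a $CL'/\sqrt p$-Lipschitz function of $(\varepsilon_j)$. By Gaussian concentration, the prior leaves the class with probability at most $e^{-p/C}$. Estimates may be projected on the class, so this event contributes negligibly to the Bayes risk.

Also $\mathbb E\|u\|_\infty\le Cp/\sqrt n=o(n)$. By Lemma 6.1, the prior mean $\bar\mu_n$ of $n^{-1}K_l\,dx$ converges weakly to $\mu_V$. The measure $\mu_V$ has no atoms, since its potential $\mathcal EV$ is bounded. The kernel $p^{-1}\sum_{j\le p}e^{2ij(x-y)}$ is bounded, and tends to zero uniformly away from $x-y\in\pi\mathbb Z$. Therefore
$$\frac1p\sum_{j\le p}\Big|\int a^4e^{2ijx}d\bar\mu_n\Big|^2\to0 .$$
By (6.1), for all but $o(p)$ indices $j\le p$,
$$\mathbb E\,\mathsf I_l(a^2h_j)\le\frac n{4\pi}(A_3+o(1)).$$

Take such a $j$ in $[2\eta p,(1-2\eta)p]$. Write $ah_j=\sum_kc_kh_k$, where $|k-j|$ is bounded and $\sum c_k^2=A_2$. The direction $a^2h_j=a\sum c_kh_k$ has prior information $\sum c_k^2/t_k^2=(1+o(1))A_2/t_j^2$. In this direction, the functional $\int_Ilh_j$ has derivative $A_1+o(1)$. The van Trees inequality (Gill and Levit, 1995) bounds its Bayes risk from below by the squared derivative divided by the sum of the two informations:
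$$\mathbb E\Big\{\int_I(\hat l-l)h_j\Big\}^2\ge\frac{(1+o(1))A_1^2}{nA_3/4\pi+A_2/t_j^2}\ge(1-C\eta)\frac{4\pi A}n\{1-(j/p)^\beta\}.$$
Here and below, $C$ does not depend on $\eta$. Summing over $j$ and using Bessel's inequality,
$$\mathbb E\int_I(\hat l-l)^2\ge(1-C\eta)\frac{4\pi A}n\,\frac{\beta p}{\beta+1}\ge(1-C\eta)\mathcal P(\beta,L')(A/n)^{\frac{2\beta}{2\beta+1}} .$$
Letting $\eta\to0$ completes the proof of Theorem 1. ∎
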